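# The Value Polytope and the Eluder Dimension in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online reinforcement learning with a function class that represents the action-value function of every policy. For linear classes, this assumption is known to permit sample-efficient learning with any number of actions. We settle whether the same holds for nonlinear classes of bounded eluder dimension. We first give an algorithm whose sample complexity is polynomial in the eluder dimension, the log-size of the class, the horizon and the number of actions. It needs no Bellman completeness, no simulator and no further assumption on the dynamics. We then show that, unlike in the linear case, the number of actions cannot be removed: with exponentially many actions, exponentially many episodes may be needed. Both results come from studying the adversarial value functions of Bellemare et al. (2019), which we turn into statistical tests that refute many hypotheses at once.

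## 1 Introduction

An agent can only explore a large environment efficiently if it generalizes between states. The theory of such generalization began with linear approximation (Jin et al., 2020), and its standard extension to nonlinear classes goes through the *eluder dimension* (Russo and Van Roy, 2013). A bounded eluder dimension is enough for bandits and for deterministic systems (Wen and Van Roy, 2013). In stochastic environments, existing guarantees also require the class to be closed under Bellman backups (Wang et al., 2020; Jin et al., 2021; Wang et al., 2021a). This is a demanding requirement, since it can be destroyed by adding functions to the class.

The classical alternative, inherited from approximate policy iteration, is *all-policy realizability*: the class contains $Q^\pi$ for every policy $\pi$. Du et al. (2020) asked whether this suffices for online learning with linear features, and Weisz et al. (2023) proved that it does. Their algorithm is built on ellipsoids in parameter space. To our knowledge the nonlinear question has remained open, even for generalized linear models with two actions: *do all-policy realizability and a bounded eluder dimension suffice for sample-efficient online learning?*

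We show that the answer is yes when the number of actions is polynomial, and no in general. Our starting point is an idea from representation learning. Bellemare et al. (2019) examine the polytope of value functions along a signed *interest function* $\delta$. They show that $\delta$ induces a flow through the environment, and that the extreme policy in direction $\delta$ maximizes where the flow is positive and minimizes where it is negative. A class that represents every policy must represent these *adversarial value functions*. Hence, if the class is nearly orthogonal to $\delta$, the flow must nearly vanish wherever the choice of action matters.

This consequence can be tested from trajectories. Every hypothesis about $Q^*$ makes a claim about where actions matter, so one well-chosen interest function can refute a sizeable fraction of all hypotheses. Our algorithm constructs such interest functions from its own failures. For the lower bound we use the same geometry in reverse, building environments in which no adversarial policy can make the value functions of one environment resemble those of another.

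## 2 Setting

We consider an episodic Markov decision process (MDP) with horizon $H\ge2$. Its finite state space is divided into layers $\mathcal X=\mathcal X_1\cup\dots\cup\mathcal X_H$, with $\mathcal X_1=\{x_1\}$, and transitions lead from one layer to the next. The action set $\mathcal A$ has size $A$. We write $z=(x,a)$ for a state-action pair. Rewards are nonnegative, possibly random, and sum to at most $1$ along any trajectory. Policies are Markov, and $V^\pi,Q^\pi,V^*,Q^*$ have their usual meanings.

The learner interacts *online*: every episode starts at $x_1$, and there are no other resets. A policy is $\varepsilon$-optimal if $V^\pi(x_1)\ge V^*(x_1)-\varepsilon$.

### 2.1 Nonlinear Approximation

The learner is given a class $\mathcal F$ of functions $\mathcal X\times\mathcal A\to[0,1]$. For a finite class, its *representation error* is
$$\zeta:=\max_{\pi\text{ deterministic}}\ \min_{f\in\mathcal F}\|f-Q^\pi\|_\infty .$$
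Infinite classes are handled by passing to a finite cover.

Let $\mathcal F-\mathcal F=\{f-f':f,f'\in\mathcal F\}$. A sequence $z_1,\dots,z_n$ is *$\alpha$-independent* if for every $j$ there is $b\in\mathcal F-\mathcal F$ with
$$|b(z_j)|>\alpha\qquad\text{and}\qquad\sum_{i<j}b(z_i)^2\le\alpha^2 .$$
The eluder dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence that is $\alpha'$-independent for some $\alpha'\ge\alpha$. The elements of an independent sequence are distinct, and its subsequences are independent.

Some condition of this kind is needed even with two actions. For a binary tree with one unknown rewarding leaf, a class of size at most $H2^H$ has $\zeta=0$, yet learning takes $2^{\Omega(H)}$ episodes (cf. Krishnamurthy et al., 2016; Du et al., 2020).

## 3 Exploration by Approximating All Value Functions

Our first result is that nothing more is needed when there are few actions. All proofs are in the appendix.

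**Theorem 1.** *Let $\varepsilon,p\in(0,1)$, let $\mathcal F$ be finite, and let $E\ge1$ be a known upper bound on $\dim_E(\mathcal F,\varepsilon/(40H^2))$. There is*
$$N=\mathrm{poly}\big(A,H,E,\log(2|\mathcal F|),1/\varepsilon\big)$$
*such that, if $\zeta\le1/N$, then Algorithm 1 uses at most $N\log(2/p)$ episodes and returns an $\varepsilon$-optimal policy with probability at least $1-p$.*

Generalized linear models are the standard nonlinear example.

**Corollary 1.** *Let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ satisfy $\|\phi\|_2\le1$, and let $\sigma:[-B,B]\to[0,1]$ satisfy $1/\Lambda\le\sigma'\le\Lambda$, with both known. Suppose that for every deterministic $\pi$ and every $h$ there is $\theta$, with $\|\theta\|_2\le B$, such that $Q^\pi=\sigma(\phi^\top\theta)$ on layer $h$. Then $\mathrm{poly}(A,H,d,\Lambda,1/\varepsilon)\log(2/p)$ episodes suffice to find an $\varepsilon$-optimal policy with probability $1-p$.*

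### 3.1 The Width of the Value Polytope

Fix a *default action* $a_0$, and let $\pi_0$ be the policy that always plays it. The *gain* of a function $f$ at $x$ is
$$g_f(x):=\max_a f(x,a)-f(x,a_0)\in[0,1],$$
and we write $g^*:=g_{Q^*}$. Let $p_0(x\mid z)$ be the probability of visiting $x$ when $z$ is followed by default actions. It is zero unless $x$ lies in a later layer than $z$. Unrolling the Bellman equation gives
$$Q^*(z)=Q^{\pi_0}(z)+\sum_x p_0(x\mid z)\,g^*(x).\tag{1}$$

An interest function is a vector $\delta\in\mathbb R^{\mathcal X\times\mathcal A}$. We define its flow, and the width of the value polytope along it, by
$$d_\delta(x):=\sum_z\delta(z)\,p_0(x\mid z),\qquad w(\delta):=\max_\pi\delta^\top Q^\pi-\min_\pi\delta^\top Q^\pi ,$$
where $\pi$ ranges over deterministic policies. Choosing actions according to the sign of the flow, as Bellemare et al. do, yields the following.

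**Lemma 1.** *For every $\delta$ and every layer $t\ge2$,*
$$\sum_{x\in\mathcal X_t}|d_\delta(x)|\,g^*(x)\le w(\delta).$$

A small class is narrow in a random direction. Applying Lemma 1 to a random interest function therefore shows that policies must overlap heavily on the states where actions matter.

**Lemma 2.** *Let $t\ge2$, and let $P_1,\dots,P_m$ be the distributions of $x_t$ under any $m$ policies. Then*
$$\sum_{x\in\mathcal X_t}g^*(x)\max_{j\le m}P_j(x)\le3\sqrt{m\log|\mathcal F|}+2\zeta m .$$

Neither lemma constrains the flow into states where $g^*=0$, and the learner does not know which states these are. We use the lemmas in the other direction, to reject wrong guesses of $g^*$.

### 3.2 From Interest Functions to Statistical Tests

The algorithm uses the parameters
$$\alpha=\frac{\varepsilon}{40H^2},\quad D=\Big\lceil\frac{2E}\alpha\Big\rceil,\quad\eta=\frac{\alpha}{16DH},\quad L=\Big\lceil\frac{400H\log(2|\mathcal F|)}{(\eta\alpha)^2}\Big\rceil,$$
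$$\kappa=\frac{2A}\alpha,\quad K=\kappa L,\quad\tau=\frac{\eta\alpha}{16},\quad\xi=\frac{\tau}{1+K}.$$
It proceeds in phases, maintaining a set $\mathcal C\subseteq\mathcal F$ of *candidates* for $Q^*$. At the start of a phase it computes the average gain, and the set of states at which this average is significant:
$$\bar g:=\frac1{|\mathcal C|}\sum_{f\in\mathcal C}g_f,\qquad S:=\{x_1\}\cup\{x:\bar g(x)\ge\eta\}.$$
The policy $\pi_f$ is greedy for $f$ on $S$ and plays $a_0$ elsewhere. The value claimed by $f$ is $v(f):=\max_af(x_1,a)$.

**Probes.** A *probe* $\mu$ follows a policy up to a state $x_h$, selects an action $a_h$, and then plays default actions. We call $z=(x_h,a_h)$ its *marked pair*. For a statistic $Y$ of the trajectory, let
$$\mu[Y]:=\mathbb E\big[\mathbb I_{[x_h\in S]}\,Y\big].$$
Functions of a pair or of a state are evaluated at the marked pair or state. To *sample* a probe is to run a batch of $n$ episodes, with $n$ given in Appendix E. This yields empirical averages $\hat\mu[Y]$.

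For $f\in\mathcal C$, let $\theta_f:=\eta g_f/\bar g$ on $S\setminus\{x_1\}$ and $\theta_f:=0$ elsewhere, so that $0\le\theta_f\le1$. We use the statistics
$$R=\sum_{t\ge h}r_t,\qquad G_f=\sum_{t>h}\mathbb I_{[x_t\in S]}\,g_f(x_t),\qquad O_f=\sum_{t>h}\mathbb I_{[x_t\notin S]}\,g_f(x_t),$$
$$Z_f=f(z)-R-G_f,\qquad Y_{f,f'}=\sum_{t>h}\theta_f(x_t)\,g_{f'}(x_t).$$
All are bounded by $H$ in absolute value. On every trajectory,
$$\frac1{|\mathcal C|}\sum_{f\in\mathcal C}O_f\le H\eta,\qquad\frac1{|\mathcal C|}\sum_{f'\in\mathcal C}Y_{f,f'}=\eta\,G_f.\tag{2}$$
The second relation is what allows a failure of one candidate to be charged to many others.

Let $\mu_h^+$ and $\mu_h^-$ be the probes that follow $\pi_f$ to $x_h$ and then select $\pi_f(x_h)$ and $a_0$, respectively.

**Lemma 3.** *For every $f\in\mathcal C$,*
$$v(f)-V^{\pi_f}(x_1)=\sum_{h=1}^H\mu_h^+[Z_f]-\sum_{h=2}^H\mu_h^-[Z_f].$$

**Balancing.** Within a phase the algorithm keeps two lists of sampled probes, $\mathcal E$ and $\mathcal L$, with $|\mathcal L|\le L$. Put $\nu:=\kappa\sum_{\mu'\in\mathcal L}\mu'$. Given a new probe $\mu$ and a weight $\psi:\mathcal X\times\mathcal A\to[0,1]$, define
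$$\hat\delta[Y]:=\hat\mu[(1-\psi)Y]-\hat\nu[\psi Y].\tag{3}$$
This is an empirical interest function, positive on new data and negative on old data. We want it to be nearly orthogonal to $\mathcal F$.

Let $\mathrm{clip}$ denote truncation to $[0,1]$, and let $M=\lceil1/(\xi\tau)\rceil$. Let $\Psi$ consist of all functions $\mathrm{clip}(\xi u_1+\dots+\xi u_M)$ in which each $u_i$ is $0$, $\pm1$, or $\pm f$ for some $f\in\mathcal F$.

**Lemma 4.** *There is $\psi\in\Psi$ such that $|\hat\delta[f]|\le\tau$ for all $f\in\mathcal F\cup\{1\}$.*

Finally, call $f\in\mathcal C$ *admissible* if there are *witnesses* $b_2,\dots,b_H\in\mathcal F-\mathcal F$, with sum $b$, such that
$$\sum_{\mu\in\mathcal E}\hat\mu[|b_t|]\le\alpha/4\quad\text{for all }t,\tag{4}$$
$$\big|\hat\mu[\psi\,(Z_f-b)]\big|\le6H\xi\quad\text{for all }\mu\in\mathcal L,\ \psi\in\Psi.\tag{5}$$
The witness $b_t$ stands for the gain that $\pi_f$ gives up at layer $t$ by playing $a_0$ outside $S$.

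---

**Algorithm 1: Exploration using interest functions**

Set $\mathcal C=\mathcal F$. While $\mathcal C\neq\emptyset$, run a phase: compute $\bar g$ and $S$, empty both lists, and start at Step 1. Executing a deletion ends the phase. When $\mathcal C$ is empty, return the last recorded policy.

1. If no candidate is admissible, delete every $f$ with $\sum_{\mu\in\mathcal E}\hat\mu[O_f]\le2DH\eta$. Otherwise choose an admissible $f$ and its witnesses.
2. Sample the $2H-1$ probes of Lemma 3. If all satisfy $|\hat\mu[Z_f]|\le8H\alpha$, record $\pi_f$ and delete every $f'$ with $v(f')\le v(f)+\varepsilon/4$. Otherwise let $\mu$ be a probe violating this bound.
3. If $\hat\mu[|b_t|]>3\alpha$ for some $t$, append $\mu$ to $\mathcal E$ and return to Step 1.
4. Find $\psi$ as in Lemma 4. If $\hat\mu[\psi]\le3\alpha$, delete every $f'$ with $|\hat\delta[Y_{f,f'}]|>H\eta\alpha/2$.
5. Otherwise, replace the marked action of $\mu$ by a uniformly random action. Sample the resulting probe and append it to $\mathcal L$, say as $\mu_k$. Store $\chi_k(x):=\max_a\psi(x,a)$. If $k<L$, return to Step 1.
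6. Let $\lambda_k:=\chi_k\prod_{l>k}(1-\chi_l)$. Sample $\mu_1,\dots,\mu_L$ afresh, and delete every $f'$ with $\sum_k\hat\mu_k[\lambda_kg_{f'}]>L\eta\alpha/2$.

---

Step 4 deletes candidates whose gains contradict Lemma 1, and Step 6 deletes those whose gains contradict Lemma 2. The eluder dimension is used only to bound the length of $\mathcal E$. The number of actions enters only through Step 5, where a rarely visited pair must be converted into a rarely visited state.

## 4 The Role of the Number of Actions

The bound of Weisz et al. (2023) for linear classes does not depend on $A$, nor do the usual eluder bounds under Bellman completeness. One might therefore suspect that Step 5 is wasteful. Our second result shows that its dependence on $A$ is unavoidable.

**Theorem 2.** *For every $H\ge2$ and $2\le A\le2^H$ there are a class $\mathcal F$ and a family of MDPs, sharing $H^{O(1)}$ states and $A$ actions, with the following properties.*

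1. *In each of the MDPs, $Q^\pi\in\mathcal F$ for every policy $\pi$, deterministic or stochastic.*
2. *For all $\alpha\in(0,1)$, we have $\dim_E(\mathcal F,\alpha)\le H^{O(1)}\log(2/\alpha)$. The same bound holds for the log-size of a subset of $\mathcal F$ that covers it to accuracy $\alpha$ in the supremum norm.*
3. *If a learner uses at most $A/12-1$ episodes, then in one of the MDPs its output $\hat\pi$ satisfies $\mathbb E[V^*(x_1)-V^{\hat\pi}(x_1)]\ge1/2$.*

Taking $A=2^H$ gives an exponential lower bound in which every other parameter of Theorem 1 is polynomial in $H$.

### 4.1 Gates and Corridors

Let $q$ be a prime in $[16H^5,32H^5]$, and let $\mathcal Y=\mathbb F_q^2$. The actions are $A$ distinct polynomials over $\mathbb F_q$ of degree less than $H$. We identify each with its graph, a set of $q$ points of $\mathcal Y$. Two actions share at most $H-1$ points. Put
$$\beta=\frac1{4H},\qquad\rho=\frac1{qH^2},\qquad\omega_a=(1-\beta)\,\mathrm{Unif}(a)+\beta\,\mathrm{Unif}(\mathcal Y).$$

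Each layer $2\le h<H$ has a *gate* and a *corridor* for every $y\in\mathcal Y$. Layer $H$ has a *terminal state* for every $y$. The state $x_1$ is also a gate. Every layer after the first has a *dead state*, which leads only to dead states. To *arrive at $y$* in a layer is to enter its gate or its corridor at $y$, with probability $1/2$ each. In layer $H$, it is to enter the terminal state at $y$.

There is one MDP $\mathcal M_s$ for each *secret* action $s$. From the corridor at $y$, every action arrives at $y$ in the next layer. From a gate, action $a$ survives with some probability and otherwise moves to the dead state. On survival it draws $y\sim\omega_a$ and arrives at $y$ in the next layer. The survival probability is $1$ if $a=s$ and the gate is either $x_1$ or located at a point of $s$. In all other cases it is $\rho$. The terminal state at $y$ pays $\mathbb I_{[y\in s]}$, and there are no other rewards.

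We take $\mathcal F$ to be the union of the value polytopes of these MDPs, that is, the set of all their functions $Q^\pi$.

### 4.2 The Shape of the Value Polytopes

The threat to the eluder dimension comes from adversarial value functions. A policy can switch individual gates on and off, and so concentrate the value of a layer's gates on a single point shared by many secrets. The corridors counter this, because they pass on half of the later value whatever the policy does.

**Lemma 5.** *Fix $\mathcal M_s$, a policy, and $h<H$. Let $u(y)$ be the value of arriving at $y$ in layer $h+1$, let $T$ be the average of $u$ over $s$, and let $W(a)=\omega_a^\top u$. Then*
$$\frac T2\le W(s)\le T,\qquad\frac{T}{4Hq}\le W(a)\le\frac{H^2T}{q}\quad\text{for all }a\ne s.$$

Thus every value function peaks at its secret, while every other action reveals the approximate height of the peak. As a result, differences of value functions behave like linear functions once sufficiently many actions have been observed. The learner cannot exploit this, because until it plays $s$ it almost never observes a reward.

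A learner that can reset to visited states has no such difficulty. It retries each transition until it survives, and so reaches any given terminal state with probability at least $\beta/q^2$ per pass. It therefore identifies $s$ with $H^{O(1)}$ queries. Theorem 2 thus also separates online access from access with resets, which by Weisz et al. (2023) cannot be done superpolynomially for linear classes of polynomial dimension.

## 5 Related Work

Interest functions, their flows and adversarial value functions are due to Bellemare et al. (2019), who build on the value polytope of Dadashi et al. (2019). They use them to design auxiliary tasks, and do not consider exploration.

The closest result is that of Weisz et al. (2023), who obtain a sample complexity of $\tilde O(H^{11}d^7/\varepsilon^2)$ for linear classes. We borrow their idea of playing a default action where actions appear not to matter, and of checking that guess against data. Their admissible-realizability lemma is a linear counterpart of identity (6) below. Mhammedi (2024) gives an oracle-efficient algorithm in the same setting, and Tkachuk et al. (2024) treat offline trajectories. Earlier linear results require a simulator (Lattimore et al., 2020; Yin et al., 2022).

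For nonlinear classes, Jin et al. (2021) study the eluder dimension of Bellman residuals, which they bound by that of $\mathcal F$ under completeness. Another line of work assumes that a single distribution covers all policies, together with completeness (Xie et al., 2023), realizable density ratios (Amortila et al., 2024), or resets (Mhammedi et al., 2024). Our hypotheses do not imply such coverage: when rewards vanish, they hold for arbitrary dynamics.

Exponential lower bounds with many actions are known when only $Q^*$ is linear (Weisz et al., 2021; Wang et al., 2021b). We take from them the device of a secret action protected by a high probability of termination. Their features do not represent all policies. Finally, Lemma 4 is a standard boosting argument (Trevisan et al., 2009; Hébert-Johnson et al., 2018), and measuring progress by the fraction of hypotheses deleted goes back to the halving algorithm (Littlestone, 1988).

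## 6 Conclusion

We showed that all-policy realizability and a bounded eluder dimension permit sample-efficient online learning when there are polynomially many actions, and that this restriction cannot be dropped. The upper bound rests on a property of the value polytope that does not involve linearity: its width along an interest function controls the flow into every state where actions matter.

Our guarantee is purely statistical. The algorithm enumerates large classes, and its polynomial has high degree. With the other parameters fixed it scales as $\tilde O(A^3\varepsilon^{-42})$, which we have not tried to optimize. Our hard class is not a generalized linear model, so it remains open whether Corollary 1 holds without its dependence on $A$.

## A Proof of Lemma 1

For $U\subseteq\mathcal X_t$, let $\pi_{t,U}$ act optimally on $U$ and in all layers after $t$, and play $a_0$ everywhere else. For every pair $z$,
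$$Q^{\pi_{t,U}}(z)-Q^{\pi_{t,\emptyset}}(z)=\sum_{x\in U}p_0(x\mid z)\,g^*(x).\tag{6}$$
Indeed, if $z$ lies before layer $t$, both policies play $a_0$ until that layer, where their state values differ by $g^*(x)\mathbb I_{[x\in U]}$. Otherwise both action values equal $Q^*(z)$, and the right side is zero.

Let $U^+$ and $U^-$ be the sets of states in $\mathcal X_t$ where $d_\delta$ is positive and negative, respectively. By (6),
$$w(\delta)\ge\delta^\top\big(Q^{\pi_{t,U^+}}-Q^{\pi_{t,U^-}}\big)=\sum_{x\in\mathcal X_t}|d_\delta(x)|\,g^*(x).\qquad\square$$

## B Proof of Lemma 2

Let $P_j'$ be the distribution of $(x_{t-1},a_{t-1})$ under the $j$-th policy. Draw independent uniform signs $\sigma_j$ and set $\delta=\sum_j\sigma_jP_j'$. On $\mathcal X_t$ its flow is $\sum_j\sigma_jP_j$. Conditioning on one sign and applying Jensen's inequality gives $\mathbb E|d_\delta(x)|\ge\max_jP_j(x)$.

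Since $\|\delta\|_1\le m$,
$$w(\delta)\le\max_{f\in\mathcal F}\delta^\top f+\max_{f\in\mathcal F}(-\delta^\top f)+2\zeta m.$$
For a finite set $\mathcal V\subseteq[-1,1]^m$, the finite class lemma of Massart (2000) states that $\mathbb E\max_{v\in\mathcal V}\sum_j\sigma_jv_j\le\sqrt{2m\log|\mathcal V|}$. Hence $\mathbb E\,w(\delta)\le2\sqrt{2m\log|\mathcal F|}+2\zeta m$. Taking expectations in Lemma 1 completes the proof. $\square$

## C Proof of Lemma 3

Write $\pi=\pi_f$, and let $e(z)=\mathbb E[Z_f\mid z]$ under default continuation. Since $f(x,\pi(x))=f(x,a_0)+\mathbb I_{[x\in S]}g_f(x)$, conditioning on the next state $x'$ gives
$$e(z)=f(z)-\mathbb E\big[r+f(x',\pi(x'))-e(x',a_0)\,\big|\,z\big].$$
In layer $H$ the terms involving $x'$ are absent. Summing along a trajectory of $\pi$, and using $x_1\in S$,
$$v(f)-V^\pi(x_1)=\sum_{h=1}^H\mathbb E_\pi\,e(x_h,\pi(x_h))-\sum_{h=2}^H\mathbb E_\pi\,e(x_h,a_0).$$
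The contributions of states outside $S$ cancel, because $\pi$ plays $a_0$ there. $\square$

## D Proof of Lemma 4

Let $\Gamma(y)=\int_0^y\mathrm{clip}(t)\,dt$. Then $\Gamma\ge0$, $\Gamma(y)-y\ge-1/2$, and $\Gamma'$ is $1$-Lipschitz. For a function $u$ of the marked pair, define
$$\Phi(u)=\hat\mu[\Gamma(u)-u]+\hat\nu[\Gamma(u)].$$
The masses of $\hat\mu$ and $\hat\nu$ are at most $1$ and $K$. Thus $\Phi(0)=0$ and $\Phi\ge-1/2$.

Start at $u=0$. If $\psi=\mathrm{clip}(u)$ fails the conclusion, there is $b\in\pm(\mathcal F\cup\{1\})$ with $\hat\delta[b]>\tau$. The derivative of $\Phi$ along $b$ is $-\hat\delta[b]$, so
$$\Phi(u+\xi b)\le\Phi(u)-\xi\tau+\tfrac12(1+K)\xi^2=\Phi(u)-\tfrac12\xi\tau .$$
Replace $u$ by $u+\xi b$. This can happen at most $1/(\xi\tau)\le M$ times. $\square$

## E Proof of Theorem 1

We assume $\zeta\le\xi$. Fix $f^*\in\mathcal F$ with $\|f^*-Q^*\|_\infty\le\zeta$, so that $\|g_{f^*}-g^*\|_\infty\le2\zeta$.

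### E.1 Accuracy of the Estimates

We abort the algorithm if it requests more than
$$N_b:=\Big\lceil\frac4\varepsilon+2+\frac{4\log|\mathcal F|}{\eta\alpha}\Big\rceil\cdot\big(2H(D+L+1)+L\big)$$
batches. The batch size is
$$n:=\big\lceil2H^2\xi^{-2}\log\big(28\,|\Psi|\,|\mathcal F|^2N_b/p\big)\big\rceil .$$

For a batch drawn in Step 2 or 5, consider the statistics $\psi Y$ and $(1-\psi)Y$, where $\psi\in\Psi$ and $Y$ is one of
$$1,\quad R,\quad f,\quad|f-f'|\quad(f,f'\in\mathcal F),\qquad Z_f,\quad O_f,\quad Y_{f,f'}\quad(f,f'\in\mathcal C).$$
There are at most $14|\Psi||\mathcal F|^2$ of them, and they include each $Y$ itself because $0\in\Psi$. For the batch of $\mu_k$ in Step 6, consider the statistics $\lambda_kg_{f'}$ with $f'\in\mathcal C$.

In each case the probe and the statistics are determined before the batch is drawn. By Hoeffding's inequality, applied conditionally on the past, and a union bound, all these estimates are within $\xi$ of their means with probability at least $1-p$. We work on this event from now on.

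### E.2 The List $\mathcal E$ Has Length at Most $D$

Suppose that in some phase $\mathcal E$ receives probes $\mu^1,\dots,\mu^{D+1}$. Let $b^k\in\mathcal F-\mathcal F$ be the witness that caused $\mu^k$ to be added. By Step 3 and (4),
$$\mu^k[|b^k|]\ge3\alpha-\xi\ge2\alpha,\qquad\sum_{j<k}\mu^j[|b^k|]\le\alpha/4+D\xi\le\alpha/2.$$

Hold these probes and functions fixed. Draw a marked pair $z_k$ independently from each probe, and discard it if its state is outside $S$. Since $|b^k|\le1$, with probability at least $\alpha$ the pair $z_k$ is kept and $|b^k(z_k)|>\alpha$. Independently, by Markov's inequality, with probability at least $1/2$ the sum of $|b^k(z_j)|$ over the kept pairs with $j<k$ is at most $\alpha$.

The pairs for which both events occur form an $\alpha$-independent sequence. Its expected length is at least $(D+1)\alpha/2>E$, a contradiction.

### E.3 Step 1 Deletes Half of the Candidates and Spares $f^*$

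By (2), the average of $\sum_{\mu\in\mathcal E}\hat\mu[O_f]$ over $\mathcal C$ is at most $DH\eta$. So at least half of the candidates meet the deletion criterion. It remains to show that if $f^*\in\mathcal C$ meets it, then $f^*$ is admissible, in which case no deletion takes place.

Apply (6) with $U=\mathcal X_t\setminus S$, and approximate both value functions in $\mathcal F$. This gives $b_t\in\mathcal F-\mathcal F$ with
$$\Big|b_t(z)-\sum_{x\in\mathcal X_t\setminus S}p_0(x\mid z)g^*(x)\Big|\le2\zeta\quad\text{for all }z.\tag{7}$$
Hence $\mu[|b_t|]\le\mu[O_{f^*}]+4\zeta$ for every probe, and
$$\sum_{\mu\in\mathcal E}\hat\mu[|b_t|]\le2DH\eta+6D\xi\le\alpha/4 .$$
This is (4).

By (1) and (7), $|\mathbb E[Z_{f^*}\mid z]-b(z)|\le\zeta+4(H-1)\zeta\le4H\xi$ for all $z$. The statistic $\psi(Z_{f^*}-b)$ is a signed sum of $2H-1$ statistics from E.1. Its empirical mean is therefore at most $6H\xi$ in absolute value, which is (5).

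### E.4 Step 4 Deletes a Fraction $\eta\alpha/4$ and Spares $f^*$

Define $\delta[Y]$ as in (3), with exact means in place of empirical ones. Let $\delta(z)$ be its value on the indicator that the marked pair is $z$. All probes continue with default actions, so for every statistic $Y$ listed in E.1,
$$\delta[Y]=\sum_z\delta(z)\,\mathbb E[Y\mid z],\qquad|\delta[Y]-\hat\delta[Y]|\le(1+K)\xi=\tau .$$
Also $\|\delta\|_1\le1+K$, so $\zeta\|\delta\|_1\le\tau$.

By Lemma 4, $|\delta^\top f'|\le2\tau$ for all $f'\in\mathcal F$. Hence $|\delta^\top Q^\pi|\le3\tau$ for every deterministic $\pi$. Since $\delta[R]=\delta^\top Q^{\pi_0}$, we obtain
$$w(\delta)\le6\tau,\qquad|\hat\delta[R]|\le4\tau.\tag{8}$$

Suppose $f^*\in\mathcal C$. We have $\delta[Y_{f,f^*}]=\sum_xd_\delta(x)\theta_f(x)g_{f^*}(x)$, and $\sum_{x\in\mathcal X_t}|d_\delta(x)|\le\|\delta\|_1$ for each $t$. Lemma 1 gives
$$|\delta[Y_{f,f^*}]|\le\sum_{t=2}^H\sum_{x\in\mathcal X_t}|d_\delta(x)|\big(g^*(x)+2\zeta\big)\le8(H-1)\tau .$$
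Thus $|\hat\delta[Y_{f,f^*}]|<8H\tau=H\eta\alpha/2$, and $f^*$ is spared.

To count the deletions, expand
$$\hat\delta[Z_f-b]=\hat\mu[Z_f]-\hat\mu[\psi Z_f]-\hat\mu[(1-\psi)b]-\hat\nu[\psi(Z_f-b)].$$
In absolute value, the first term exceeds $8H\alpha$ by Step 2. The second is at most $3H\alpha$ by Step 4, and the third is at most $3H\alpha$ by Step 3. The fourth is at most $6HK\xi\le6H\tau$ by (5).

Now $G_f=(f-b)-R-(Z_f-b)$, and $|\hat\delta[f-b]|\le(2H-1)\tau$ by Lemma 4. Together with (8),
$$|\hat\delta[G_f]|\ge2H\alpha-(8H+3)\tau\ge H\alpha .$$
By (2), the average of $|\hat\delta[Y_{f,f'}]|$ over $f'\in\mathcal C$ is at least $H\eta\alpha$. Each of these numbers is at most $2H$, because $0\le Y_{f,f'}\le H$ and Lemma 4 gives $\hat\nu[\psi]\le1+\tau$. So a fraction at least $\eta\alpha/4$ of them exceed $H\eta\alpha/2$.

### E.5 Step 6 Deletes a Fraction $\eta\alpha/4$ and Spares $f^*$

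Consider the moment at which $\mu_k$ is appended. Changing the marked action does not change the distribution of the marked state, so $\mu_k[\chi_k]\ge\mu[\psi]\ge2\alpha$. At that moment $\nu[\psi]\le1+\tau+K\xi\le2$. The earlier probes in $\mathcal L$ select uniform actions, and therefore
$$\sum_{j<k}\mu_j[\chi_k]\le A\sum_{j<k}\mu_j[\psi]\le\frac{2A}\kappa=\alpha .$$
The weights satisfy $\lambda_k\ge0$, $\sum_k\lambda_k\le1$ and $\lambda_k\ge\chi_k-\sum_{l>k}\chi_l$. It follows that $\sum_k\mu_k[\lambda_k]\ge\alpha L$.

Call $\sum_k\hat\mu_k[\lambda_kg_{f'}]\in[0,L]$ the *score* of $f'$. Our parameters satisfy
$$1\le\frac{L\eta\alpha}{100},\qquad\xi\le\frac{\eta\alpha}{32},\qquad\sqrt{HL\log|\mathcal F|}\le\frac{L\eta\alpha}{20}.$$
We have $\bar g\ge\eta$ on $S\setminus\{x_1\}$, and $x_1$ contributes at most $1$ to $\sum_k\mu_k[\lambda_k]$. The average score is thus at least $\eta(\alpha L-1)-L\xi\ge\frac34L\eta\alpha$. So a fraction at least $\eta\alpha/4$ of the scores exceed $L\eta\alpha/2$.

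For $f^*$, group the probes by their marked layer, with $m_t$ of them in layer $t$. Since $\sum_k\lambda_k\le1$, layer $1$ contributes at most $1$ to $\sum_k\mu_k[\lambda_kg^*]$. By Lemma 2, layer $t\ge2$ contributes at most $3\sqrt{m_t\log|\mathcal F|}+2\zeta m_t$. Replacing $g^*$ by $g_{f^*}$ costs $2\zeta L$, and estimation costs $\xi L$. By the Cauchy–Schwarz inequality, the score of $f^*$ is at most
$$1+3\sqrt{HL\log|\mathcal F|}+5\xi L<L\eta\alpha/2 .$$

### E.6 Termination and Optimality

Every phase ending in Step 1, 4 or 6 deletes a fraction at least $\eta\alpha/4$ of $\mathcal C$. There are therefore at most $1+4\log|\mathcal F|/(\eta\alpha)$ such phases. Between successive phases ending in Step 2, the recorded claim $v(f)\in[0,1]$ increases by more than $\varepsilon/4$, so there are at most $1+4/\varepsilon$ of those.

By E.2, a phase visits Step 1 at most $D+L+1$ times. It draws at most $2H$ batches per visit, and $L$ more in Step 6. Hence the algorithm empties $\mathcal C$ without being aborted.

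By E.3–E.5, $f^*$ is deleted in Step 2. The claim recorded at that time, and every later one, is at least $v(f^*)-\varepsilon/4\ge V^*(x_1)-\zeta-\varepsilon/4$. By Lemma 3, a recorded policy falls short of its claim by at most $2H(8H\alpha+\xi)\le\varepsilon/2$. Since $\zeta\le\varepsilon/4$, the returned policy is $\varepsilon$-optimal.

Finally, $\log|\Psi|\le M\log(2|\mathcal F|+3)$. So both $1/\xi$ and $nN_b/\log(2/p)$ are bounded by a polynomial in $A$, $H$, $E$, $\log(2|\mathcal F|)$ and $1/\varepsilon$. $\square$

## F Proof of Corollary 1

Consider the class of functions equal to $\sigma(\phi^\top\theta_h)$ on layer $h$, with $\|\theta_h\|_2\le B$. The range of $\sigma$ forces $2B\le\Lambda$. Russo and Van Roy (2013) bound the eluder dimension of a generalized linear class by $O(dr^2)$ times a logarithmic factor, where $r=\sup\sigma'/\inf\sigma'$. Here their bound is $O(d\Lambda^4\log(2\Lambda/\alpha))$ per layer. Splitting an independent sequence by layers multiplies this by at most $H$, and the result also holds for every subclass.

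Covering each parameter ball at radius $\zeta_0/\Lambda$ gives a subclass $\mathcal F$ with $\zeta\le\zeta_0$ and $\log|\mathcal F|\le Hd\log(1+\Lambda^2/\zeta_0)$. The quantity $N$ of Theorem 1 then depends only polylogarithmically on $1/\zeta_0$. Hence $\zeta_0\le1/N$ holds for some $\zeta_0$ that is inverse polynomial in $A,H,d,\Lambda,1/\varepsilon$, and Theorem 1 applies. $\square$

## G Proof of Lemma 5

Write $u_h,T_h,W_h$ to indicate the layer. We show by backward induction that
$$u_h\le(H-h)\,T_h\ \text{ on }\mathcal Y,\qquad u_h\le(H-h)\,\frac{T_h}{qH}\ \text{ on }\mathcal Y\setminus s.\tag{9}$$
For $h=H-1$ this holds because $u_h$ is the indicator of $s$.

Assume (9) at $h$. Then $u_h\le HT_h$ everywhere, and $u_h\le T_h/q$ outside $s$. The distribution $\omega_s$ is a mixture of $\mathrm{Unif}(s)$ and a distribution outside $s$, so $W_h(s)\le T_h$. An action with survival probability $\rho$ has value at most $\rho HT_h=T_h/(qH)$.

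For $h\ge2$, the value $V(y)$ of the gate at $y$ in layer $h$ is therefore at most $T_h$. It is at most $T_h/(qH)$ when $y\notin s$. Since $u_{h-1}=(V+u_h)/2$ and $V\ge0$, we have $T_{h-1}\ge T_h/2$, and (9) follows at $h-1$.

It remains to bound $W$. We have $W(s)\ge(1-\beta)T\ge T/2$. For every $a$, the uniform component of $\omega_a$ gives $W(a)\ge\beta T/q$.

For $a\ne s$, the points outside $s$ contribute at most $T/q$ to $W(a)$. On $s$, the uniform component contributes $\beta T/q$, and the component $\mathrm{Unif}(a)$ contributes at most $(H-1)HT/q$. The total is at most $(H^2-H+2)T/q\le H^2T/q$. $\square$

## H Proof of Theorem 2

Property 1 holds by construction, and there are at most $H(2q^2+1)$ states.

### H.1 Covering Number

In a fixed MDP, $\|Q^\pi-Q^{\pi'}\|_\infty\le\|V^\pi-V^{\pi'}\|_\infty$. Divide $[0,1]^{\mathcal X}$ into cubes of side at most $\alpha$. For each secret, keep one policy from each cube that contains a value function. This gives a cover inside $\mathcal F$ of size at most $A\lceil1/\alpha\rceil^{|\mathcal X|}$.

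### H.2 Eluder Dimension

Consider an $\alpha$-independent sequence with $\alpha\in(0,1)$. At a state other than a gate, no function in $\mathcal F$ depends on the action, so that state occurs at most once. It therefore suffices to bound the length of a subsequence $(x,a_1),\dots,(x,a_n)$ at a single gate $x$.

Let $j_0=3+(32H^3/\rho)^2$, and fix $j>j_0$. Let $e=Q(x,\cdot)-Q'(x,\cdot)$ certify the independence of $a_j$, where $Q$ comes from $\mathcal M_s$ and $Q'$ from $\mathcal M_{s'}$. Let $u,T,W$ and $u',T',W'$ be the corresponding quantities of Lemma 5. We compare $e$ with the linear function
$$\ell(a):=W(a)-W'(a)=\omega_a^\top(u-u').$$

Call $a$ *exceptional* if its survival probabilities at $x$ differ in the two MDPs. This requires $s\ne s'$ and $a\in\{s,s'\}$. For every other action,
$$\rho\,|\ell(a)|\le|e(a)|\le|\ell(a)|.\tag{10}$$

At least $j-3$ predecessors of $a_j$ lie outside $\{s,s'\}$. One of them, say $\tilde a$, has $|e(\tilde a)|\le\alpha/\sqrt{j-3}$, and hence $|\ell(\tilde a)|\le\alpha/(32H^3)$.

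Suppose that $s$ is exceptional; the case of $s'$ is symmetric. By Lemma 5 and $q\ge16H^5$,
$$W'(s)\le\frac{H^2T'}q\le4H^3W'(\tilde a)\le4H^3W(\tilde a)+\frac\alpha8\le\frac{4H^5T}q+\frac\alpha8\le\frac{W(s)}2+\frac\alpha8 .$$
Since $e(s)=W(s)-\rho W'(s)$, this gives
$$-\frac\alpha8\le\frac{W(s)}2-\frac\alpha8\le\ell(s)\le e(s)\le W(s).$$
Consequently $|e(s)|\le\alpha$ implies $|\ell(s)|\le\alpha$. On the other hand, $|e(s)|>\alpha$ implies $W(s)>\alpha$, and so $\ell(s)>3\alpha/8$. Combining these facts with (10),
$$|\ell(a_j)|\ge\frac\alpha4,\qquad\sum_{i<j}\ell(a_i)^2\le\frac{\alpha^2}{\rho^2}+2\alpha^2\le\frac{3\alpha^2}{\rho^2}.$$

Let $\Sigma_j=(\alpha/q)^2I+\sum_{i<j}\omega_{a_i}\omega_{a_i}^\top$, a matrix of order $q^2$. Since $\|u-u'\|_2\le q$, we have $(u-u')^\top\Sigma_j(u-u')\le4\alpha^2/\rho^2$. The Cauchy–Schwarz inequality then gives $\omega_{a_j}^\top\Sigma_j^{-1}\omega_{a_j}\ge\rho^2/64$.

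Thus $\det\Sigma_{j+1}\ge(1+\rho^2/64)\det\Sigma_j$ for every $j>j_0$. Bounding the determinant through the trace, and using $\|\omega_a\|_2\le1$,
$$(1+\rho^2/64)^{\,n-j_0}\le\frac{\det\Sigma_{n+1}}{\det\Sigma_1}\le(1+n/\alpha^2)^{q^2}.$$
Hence $n\le j_0+128q^2\rho^{-2}\log(1+n/\alpha^2)$, which implies $n\le H^{O(1)}\log(2/\alpha)$. This bound decreases with $\alpha$, and there are no nonempty independent sequences at scales of $1$ or more. Property 2 follows.

### H.3 Hardness of Learning

In $\mathcal M_s$, always playing $s$ earns reward $1$ with probability at least $(1-\beta)^{H-1}\ge3/4$.

Let $\mathcal M_\emptyset$ be the MDP in which all survival probabilities are $\rho$ and all rewards are zero. Whatever the learner does, an episode of $\mathcal M_\emptyset$ visits at most $1/(1-\rho)\le2$ gates in expectation. It reaches a terminal state with probability
$$\rho\Big(\frac{1+\rho}2\Big)^{H-2}\le2^{-H}\le\frac1A .$$

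Suppose the learner uses $m$ episodes, and run its output policy for one more. Let $\mathcal B_s$ be the event that, during these $m+1$ episodes, action $s$ is played at a gate or a terminal state is entered. The interactions with $\mathcal M_s$ and $\mathcal M_\emptyset$ have the same law until $\mathcal B_s$ occurs, so this event has the same probability in both.

No reward is earned outside $\mathcal B_s$. Therefore
$$\frac1A\sum_s\mathbb E_{\mathcal M_s}V^{\hat\pi}(x_1)\le\frac1A\sum_s\mathbb P_{\mathcal M_\emptyset}(\mathcal B_s)\le\frac{3(m+1)}A .$$
If $m\le A/12-1$, the right side is at most $1/4$. For some $s$, the expected suboptimality is then at least $1/2$, which is Property 3. $\square$
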